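# Multilevel subspace construction for log-determinant approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lanczos quadrature with variance reduction approximates the log-determinant of a matrix $I\preceq A\preceq\kappa I$ to relative error $\epsilon$. The main theorem of Han, Li, Huang and Zhu uses order $\epsilon^{-2}$ Lanczos runs, and Hutch++ uses order $\epsilon^{-1}$. We remove this factor from the leading term of the running time whenever single entries of a matrix-vector product can be computed at proportional cost. This covers all stored sparse and dense matrices, as well as Gram matrices in factored form. With at most $s$ nonzeros per row, our method takes
$$\tilde O\Big(\sqrt\kappa\,\big(\operatorname{nnz}(A)+\min\{s,\sqrt{\operatorname{nnz}(A)}\}\,\epsilon^{-2}\big)\Big)$$
operations and stores a constant number of vectors. It replaces the single projection subspace by a nested sequence of random coordinate subspaces. For bounded $\kappa$, a lower bound shows that the dependence on the dimension and on $\epsilon$ is optimal in this access model, up to logarithms.

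## 1 Introduction

Log-determinants of large symmetric positive definite (SPD) matrices normalize Gaussian likelihoods. They are therefore needed in Gaussian process regression, Markov random fields and Bayesian inference. A dense Cholesky factorization takes $O(n^3)$ operations, so large-scale methods start instead from
$$\log\det A=\operatorname{tr}(\log A).$$
We study the problem treated by Han, Li, Huang and Zhu [1]: given an SPD matrix $A\in\mathbb R^{n\times n}$ with $\lambda_{\min}\ge1$, find $\Gamma$ with
$$\mathbb P\{|\Gamma-\operatorname{tr}(\log A)|\le\epsilon\operatorname{tr}(\log A)\}\ge1-\delta.\tag{1.1}$$
We write $\kappa=\lambda_{\max}$, and $\tilde O$ hides factors polylogarithmic in the input size, $\kappa$, $1/\epsilon$ and $1/\delta$. The related work falls into four groups.

First, the Hutchinson estimator [2] can be combined with Chebyshev approximation [3] or with Lanczos quadrature (SLQ) [4, 5]. This achieves (1.1) with $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ matrix-vector multiplications (MVMs).

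Second, the variance can be reduced by treating a dominant subspace separately. Theorem 3.1 of [1] does so with a sketch of order $\epsilon^{-2}\delta^{-1}$ columns and with order $\epsilon^{-2}\delta^{-1}$ query vectors. Hutch++ [6], applied to $\log A$, needs $\tilde O(\sqrt\kappa\,\epsilon^{-1})$ MVMs. Later methods reuse Krylov spaces, sketch $A$ in place of $\log A$, or precondition [7–11]. As long as $A$ is a black box, the factor $\epsilon^{-1}$ must remain. Estimating the trace of a positive semidefinite $B$ requires $\Omega(1/\epsilon)$ MVMs [12], and $\log\det(I+tB)\sim t\operatorname{tr}B$ as $t\to0$.

Third, multilevel Monte Carlo has been applied to traces, with levels given by polynomial degrees [13] or by a multigrid hierarchy [14]. The latter uses few samples on fine levels and many on coarse levels, as we do.

Fourth, some methods use the entries of $A$. They build preconditioners [15], or evaluate spectral sums through stochastic linear solvers [16, 17]. Closest to our decomposition, Hunter, El Alaoui and Bayen [18] telescope the log-determinant of a diagonally dominant matrix along a chain of preconditioners, with additive error $\epsilon n$. For graph Laplacians, much more accurate estimates are obtained by controlling the change of the determinant under sampling or deletion of edges [19–21].

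We prove that (1.1) can be achieved, for every SPD matrix with $\lambda_{\min}\ge1$, in
$$\tilde O\big(\sqrt\kappa\,(Z+\sigma\epsilon^{-2})\big)$$
operations. Here $Z$ is the cost of one MVM, and $\sigma$ is the largest share of that cost belonging to one coordinate (Definition 2.1). When the shares are equal, this is the cost of $\tilde O(1+\epsilon^{-2}/n)$ Lanczos runs, compared with $\epsilon^{-2}\delta^{-1}$ in [1] and $\epsilon^{-1}$ in [6]. For SLQ such a bound is known when $\log\det A$ is of order $n$ [5]. To our knowledge it was not known in general, in particular for the decaying spectra that motivate variance reduction.

The method has three ingredients.

1. We halve the set of coordinates repeatedly according to ridge leverage scores [22]. This idea comes from [23, 24], and the scores are estimated by random projection as in [25].
2. We write the change of the log-determinant in one halving step exactly, as the trace of a matrix of small Frobenius norm. The variance of a level is then inversely proportional to its cost.
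3. That matrix involves a square root that can be very ill-conditioned. We add a small diagonal shift, proportional to the coordinate costs. Accelerated coordinate descent [26–28] then applies the square root at the cost of $\tilde O(\sqrt\kappa)$ MVMs on that level.

Section 2 collects the preliminaries. Section 3 gives the decomposition and the main theorem, which is proved in Section 4. Section 5 summarizes the algorithm and compares it with other methods, and Section 6 concludes. The lower bound is proved in the Appendix.

## 2 Preliminaries

The proof of Theorem 3.1 has two strands. Lemmas 4.1 and 4.2 bound the cost of one query vector. Lemmas 4.3–4.5 bound the number of query vectors.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^TMx$. For positive semidefinite $B$ put $\Phi(B)=\log\det(I+B)$. Throughout, $n\ge2$, $A\succeq I$ and $T=\log\det A$. Arithmetic is exact, as in [1]. A square root, a logarithm, a rounding or a random draw counts as one operation.

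**Definition 2.1 (Coordinate costs).** The matrix $A$ has coordinate costs $c_1,\dots,c_n\ge1$ if a vector $x$, initially zero, can be stored so that changing $x_i$ and reading $(Ax)_i$ each take $O(c_i)$ operations. We put
$$Z=\sum_ic_i,\qquad\sigma=\max_ic_i.$$

An MVM then takes $O(Z)$ operations, and so does computing the diagonal of $A$. The next lemma shows that the usual representations have this property. Part (a) uses the standard device of orienting a graph with small out-degrees.

**Lemma 2.2.**

(a) Let $A$ be given by its nonzero entries, at most $s$ in each row. After $O(\operatorname{nnz}(A))$ operations, it has coordinate costs with $Z\le\operatorname{nnz}(A)$ and $\sigma\le\min\{s,\sqrt{\operatorname{nnz}(A)}\}$.

(b) Let $A=Q+X^TX$, where $Q$ is diagonal and $X$ is given by its nonzero entries. Then $A$ has coordinate costs $c_i=1+\operatorname{nnz}(Xe_i)$.

*Proof.* (a) Repeatedly delete an index whose row has the fewest nonzeros in the remaining principal submatrix. This takes linear time [29]. Let $V_i$ be the set of $j$ deleted after $i$ with $A_{ij}\ne0$, and put $c_i=1+|V_i|\le s$. Clearly $Z\le\operatorname{nnz}(A)$. Just before $i$ is deleted, at least $c_i$ rows remain, each with at least $c_i$ nonzeros. Hence $c_i^2\le\operatorname{nnz}(A)$.

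Store $x$ and the sums $h_j=\sum_{i:\,j\in V_i}A_{ji}x_i$. A change of $x_i$ affects only the $h_j$ with $j\in V_i$, and
$$(Ax)_i=A_{ii}x_i+h_i+\sum_{j\in V_i}A_{ij}x_j.$$

(b) Store $x$ and $Xx$. ∎

A matrix indexed by $S\subseteq\{1,\dots,n\}$ is called *admissible* if it equals $PA_{SS}P+Q$ for known diagonal matrices $P$ and $Q$. It inherits the costs $c_i$, $i\in S$, since we can store $Px$ padded with zeros. Diagonal shifts, diagonal congruences and passage to principal submatrices preserve admissibility.

Let $H^N(C)=\frac1N\sum_{k=1}^Nz_k^TCz_k$, where the $z_k$ are independent Rademacher vectors. We use three known facts.

**Lemma 2.3.**

(a) (Hutchinson [2].) For symmetric $C$, the estimator $H^N(C)$ has mean $\operatorname{tr}C$ and variance at most $2\|C\|_F^2/N$.

(b) (Tropp [30].) Let $M_i$ be symmetric matrices of order at most $n$ with $\|\sum_iM_i^2\|_2\le v$, and let $\xi_i$ be independent uniform signs. Then $\mathbb P\{\|\sum_i\xi_iM_i\|_2\ge t\}\le2ne^{-t^2/(2v)}$.

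(c) (Ville's inequality.) A nonnegative supermartingale satisfies $\mathbb P\{\max_jX_j\ge t\}\le\mathbb EX_0/t$.

**Remark 1.** Put $b=\operatorname{tr}(A-I)$, so that $b-b^2/2\le\log(1+b)\le T\le b$. If $b\le\epsilon$, then $|b-T|\le\epsilon b/2\le\epsilon T$, and we return $b$. From now on we assume $b>\epsilon$, which gives
$$T\ge\epsilon/2.\tag{2.1}$$

**Remark 2.** The parameters in [1] are computed from $\lambda_{\min}$ and $\lambda_{\max}$. If $\lambda_{\min}$ is known, our method can be applied to $A/\lambda_{\min}$, and $\kappa$ becomes the condition number. For a nonsymmetric $X$ with singular values at least $1$, Lemma 2.2(b) lets us estimate $\log|\det X|=\frac12\log\det(X^TX)$ without forming $X^TX$.

## 3 Approximation of tr(log A)

Suppose that we know a number $\tau$ with $T\le\tau\le2T$. Section 4.5 shows how to find one. Set
$$J=\lceil4\log(100n)\rceil,\qquad Z_*=3200J\sigma(1+\tau).$$
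We construct nested index sets $S_j$ and admissible positive semidefinite matrices $B_j$ indexed by them. We start from $S_0=\{1,\dots,n\}$ and $B_0=A-I$, and write $Z_j=\sum_{i\in S_j}c_i$. Level $j$ is processed as follows.

1. If $\operatorname{tr}B_j>20(\operatorname{tr}B_0+\tau)$, abandon the construction.
2. If $Z_j\le Z_*$, put $r=j$ and stop. This is the *last* level. Otherwise, abandon the construction if $j=J$.
3. The level is now called *intermediate*. With $\pi_i=c_i/Z_j$ for $i\in S_j$, define
$$\Delta_j=\frac\tau J\operatorname{diag}(\pi_i),\qquad Y_j=B_j+\Delta_j,\qquad F_j=Y_j^{1/2}(I+Y_j)^{-1/2}.$$
Use Lemma 4.3 to choose a set $U_j\subseteq S_j$ of indices whose ridge leverage scores $\ell_i=(F_j^2)_{ii}$ are small. If $\sum_{i\in U_j}\pi_i<1/2$, abandon the construction.
4. Draw independent uniform signs $\xi_i$. Let $D_j$ be diagonal, with entries $1+\xi_i$ on $U_j$ and $1$ elsewhere. Let $S_{j+1}$ be its support, and let $B_{j+1}$ be the restriction of $D_j^{1/2}Y_jD_j^{1/2}$ to $S_{j+1}$.

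Only index sets and diagonal matrices are stored. Define
$$E_j=F_j(D_j-I)F_j,\qquad G_j=\Delta_j^{1/2}(I+Y_j)^{-1}\Delta_j^{1/2}.$$
Both have norm less than $1$, because $\|F_j\|_2<1$ and $\Delta_j\prec I+Y_j$. Sylvester's determinant identity gives
$$\det(I+B_{j+1})=\det(I+Y_j^{1/2}D_jY_j^{1/2})=\det(I+Y_j)\det(I+E_j),$$
$$\det(I+B_j)=\det(I+Y_j-\Delta_j)=\det(I+Y_j)\det(I-G_j).$$
Unless the construction is abandoned, we therefore have the exact decomposition
$$\operatorname{tr}(\log A)=\sum_{j=0}^r\operatorname{tr}C_j,\qquad
C_j=\begin{cases}\log(I-G_j)-\log(I+E_j),&j<r,\\ \log(I+B_r),&j=r.\end{cases}\tag{3.1}$$
We estimate the $j$-th term by $H^{N_j}(C_j)$, where
$$N_j=\Big\lceil\frac{10^9J\sigma}{\epsilon^2Z_j}\Big\rceil\quad(j<r),\qquad
N_r=1+\Big\lfloor\frac{10^9\log(1+\operatorname{tr}B_r)}{\epsilon^2\tau}\Big\rfloor.\tag{3.2}$$
The final estimate $\Gamma$ is a median of independent copies of the resulting sum. The constants have not been optimized.

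**Theorem 3.1.** Let $\epsilon,\delta\in(0,1)$, and let $A$ be an SPD matrix with $\lambda_{\min}\ge1$ and coordinate costs $c_1,\dots,c_n$. Put
$$\chi=\max\Big\{\max_iA_{ii},\ \frac{\operatorname{tr}(A-I)}{\log\det A}\Big\}\le\lambda_{\max},\qquad L=\log\frac{Z\operatorname{tr}A}{\epsilon},$$
with $\chi=1$ if $A=I$. There is a randomized algorithm that, with probability at least $1-\delta$, returns $\Gamma$ with
$$|\Gamma-\operatorname{tr}(\log A)|\le\epsilon\operatorname{tr}(\log A)$$
after
$$O\Big(\sqrt\chi\,\Big(Z+\frac{\sigma L^2}{\epsilon^2}\Big)L^{9/2}\log\frac2\delta\Big)$$
operations. It needs no eigenvalue estimates. It stores $O(n+\log(1/\delta))$ numbers and two vectors in the format of Definition 2.1.

The inequality $\chi\le\lambda_{\max}$ follows from $\lambda-1\le\lambda\log\lambda$. Lemma 2.2(a) gives the following consequence.

**Corollary 3.2.** If $A$ is given by its nonzero entries, at most $s$ per row, then (1.1) can be achieved in
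$$\tilde O\Big(\sqrt\kappa\,\big(\operatorname{nnz}(A)+\min\{s,\sqrt{\operatorname{nnz}(A)}\}\,\epsilon^{-2}\big)\Big)$$
operations. For every sparsity pattern this is $\tilde O(\sqrt\kappa\,(\operatorname{nnz}(A)+\epsilon^{-4}))$.

The algorithm sees $A$ only through numbers $(Ax)_i$. When it is run with all $c_i=1$, it reads $\tilde O(\sqrt\kappa\,(n+\epsilon^{-2}))$ of them. For fixed $\kappa\ge3$ and $\epsilon\ge1/n$, this is optimal up to logarithms.

**Theorem 3.3.** Let $\epsilon\in(0,1)$. Suppose a randomized algorithm accesses $A$ only by reading at most $m$ numbers $(Ax)_i$, with $x$ and $i$ chosen adaptively. If it achieves (1.1) with $\delta=1/4$ for all $I\preceq A\preceq3I$ of order $n$, then
$$m=\Omega\big(n+\min\{n^2,\epsilon^{-2}\}\big).$$

Theorem 3.1 is proved in Section 4.5, and Theorem 3.3 in the Appendix.

## 4 The error and cost analysis

In Sections 4.1–4.4 we assume $T\le\tau\le2T$. Since $\operatorname{tr}B_0\le\chi\tau$ and $\chi\ge1$, every level that passes step 1 satisfies
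$$\operatorname{tr}B_j\le40\chi\tau.\tag{4.1}$$
Since $Je^{-J/2}\le1$ and $e^{-J/2}\le(100n)^{-2}$, we also have
$$2ne^{-J}\le\frac1{200J}.\tag{4.2}$$

### 4.1 Shifted linear systems

The next lemma is accelerated coordinate descent with the sampling probabilities of [26, 27], implemented as in [28]. We include a proof because we need the weighted cost.

**Lemma 4.1.** Let $M$ be admissible on $S$, and let $\Theta$ be a known diagonal matrix with $0\prec\Theta\preceq M$. Given a vector $b$ and $\zeta\in(0,1/2]$, one can compute a random $y$ with
$$\mathbb E\|y-M^{-1}b\|_M^2\le\zeta^2\|M^{-1}b\|_M^2$$
in $O\big(\log(1/\zeta)\sum_{i\in S}c_i\sqrt{M_{ii}/\Theta_{ii}}\big)$ expected operations.

*Proof.* After a diagonal congruence we may assume $\Theta=I$. The case $|S|=1$ is trivial. Otherwise put $w_i=\sqrt{M_{ii}}\ge1$ and $\theta=1/\sum_iw_i\le1/2$. Start from $y=z=0$. In each step, set
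$$x=\frac{y+\theta z}{1+\theta},\qquad u=(1-\theta)z+\theta x,\qquad g=Mx-b,$$
draw $i$ with probability $\theta w_i$, and update
$$y^+=x-w_i^{-2}g_ie_i,\qquad z^+=u-w_i^{-1}g_ie_i.$$

Let $x_*=M^{-1}b$, $\phi(y)=\frac12\|y-x_*\|_M^2$ and $\Psi=\phi(y)+\frac12\|z-x_*\|_2^2$. The two terms $\pm g_i^2/(2w_i^2)$ in $\Psi^+$ cancel, so
$$\mathbb E\Psi^+=\phi(x)+\tfrac12\|u-x_*\|_2^2-\theta g^T(u-x_*).$$
Convexity and $M\succeq I$ give
$$\tfrac12\|u-x_*\|_2^2\le\tfrac{1-\theta}2\|z-x_*\|_2^2+\theta\phi(x).$$
Since $\theta(u-x_*)=\theta(x-x_*)+(1-\theta)(x-y)$, convexity also gives
$$\theta g^T(u-x_*)\ge2\theta\phi(x)+(1-\theta)(\phi(x)-\phi(y)).$$
Hence $\mathbb E\Psi^+\le(1-\theta)\Psi$. Initially $\Psi\le\|x_*\|_M^2$, so $\lceil\theta^{-1}\log(2/\zeta^2)\rceil$ steps suffice.

For the implementation, note that $x+u=y+z$ and $x-u=\beta(y-z)$, where $\beta=(1-\theta)/(1+\theta)$. After $k$ steps, represent $y=p+\beta^kq$ and $z=p-\beta^kq$ by two stored vectors $p$ and $q$. Then $x=p+\beta^{k+1}q$ and $u=p-\beta^{k+1}q$. A step reads $(Mp)_i$ and $(Mq)_i$, and changes only $p_i$ and $q_i$. With an alias table for drawing $i$, its expected cost is $O(\theta\sum_ic_iw_i)$. Setting up, and finally resetting $p$ and $q$ to zero, cost $O(\sum_ic_i)$. ∎

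### 4.2 Matrix function approximation error

A randomized procedure *applies $M$ with tolerance $\zeta$* if, for every $v$, its output $u$ satisfies $\mathbb E\|u-Mv\|_2^2\le\zeta^2\|v\|_2^2$. Each call uses fresh randomness. Minkowski's inequality gives three rules.

- *Sums.* Tolerances add.
- *Products.* Suppose that $K$ matrices of norm at most $1$ are applied in turn, each with tolerance $\zeta\le1/K$. Then their product is applied with tolerance $(1+\zeta)^K-1\le2K\zeta$.
- *Series.* Suppose that $\|M\|_2\le1/2$ and $|a_k|\le1$. Then $K$ successive applications of $M$ with tolerance $\zeta\le1/K$ apply $\sum_{k\ge0}a_kM^k$ with tolerance $2^{-K}+2K^2\zeta$.

The last rule covers $(I-M)^{1/2}$ and $\log(I\pm M)$. From now on we fix
$$\zeta=\frac{\epsilon^2}{800JZ}.$$
Both $J$ and $\log(1/\zeta)$ are $O(L)$.

**Lemma 4.2.** The following matrices can be applied with tolerance $\zeta$ at the stated expected cost:

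(a) $F_j$ at an intermediate level, at cost $O(\sqrt\chi\,Z_jL^{7/2})$;

(b) $C_j$ at an intermediate level with $\|E_j\|_2\le1/2$, at cost $O(\sqrt\chi\,Z_jL^{9/2})$;

(c) $C_r$, at cost $O(\sqrt\chi\,\min\{Z,Z_*\}L^3)$;

(d) $\log A$, at cost $O(ZL^3\max_i\sqrt{A_{ii}})$.

The cost bound in (b) holds even if $\|E_j\|_2>1/2$.

*Proof.* We nest the three rules a bounded number of times, always with $K=O(L)$. All inner tolerances can therefore be taken to be $e^{-O(L)}$.

(a) For $t>0$ let $R(t)=t(Y_j+tI)^{-1}$, which has norm at most $1$. Use Lemma 4.1 with $M=Y_j+tI$, $\Theta=\Delta_j+tI$ and $b=tv$. Since $M\succeq tI$ and $\|M^{-1}b\|_M^2\le t\|v\|_2^2$, the accuracy in that lemma is a tolerance for $R(t)$. By (4.1), $\operatorname{tr}Y_j\le41\chi\tau$. Using $(Y_j)_{ii}\ge(\Delta_j)_{ii}$ and the Cauchy–Schwarz inequality,
$$\sum_ic_i\sqrt{\frac{(Y_j)_{ii}+t}{(\Delta_j)_{ii}+t}}
\le\sqrt{\frac{JZ_j}\tau}\sum_i\sqrt{c_i(Y_j)_{ii}}
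\le Z_j\sqrt{\frac{J\operatorname{tr}Y_j}\tau}\le Z_j\sqrt{41J\chi}.$$
Thus $R(t)$ can be applied at cost $O(\sqrt\chi\,Z_jL^{3/2})$, however small $t$ is.

Since $I-\frac12R(t)=(Y_j+\frac t2I)(Y_j+tI)^{-1}$, we have
$$\prod_{k=0}^{K-1}\big(I-\tfrac12R(2^{-k})\big)^{1/2}=(Y_j+2^{-K}I)^{1/2}(Y_j+I)^{-1/2}.$$
This differs from $F_j$ by at most $2^{-K/2}$ in norm. The series and product rules now apply $F_j$ with $O(L^2)$ applications of matrices $R(t)$.

(b) We have $G_j=\Delta_j^{1/2}R(1)\Delta_j^{1/2}$ and $\|G_j\|_2\le\|\Delta_j\|_2\le\tau\sigma/Z_*\le1/2$. By the series rule, $C_j$ needs $O(L)$ applications of $G_j$ and of $E_j$. Each application of $E_j$ uses $F_j$ twice.

(c), (d) For $B=B_r$ or $B=B_0$, now put $R(t)=t(B+tI)^{-1}$. Telescoping gives
$$\log(I+B)=\log(I+2^{-K}B)+\sum_{k=1}^K\Big[(\log2)I+\log\big(I-\tfrac12R(2^k)\big)\Big].$$
Step 1 and $\tau\le2\operatorname{tr}B_0$ give $\operatorname{tr}B\le60\operatorname{tr}A$. The first term on the right therefore has norm at most $\zeta/2$ for some $K=O(L)$. We need $O(L^2)$ applications of matrices $R(t)$ with $t\ge1$. By Lemma 4.1 with $\Theta=tI$, each costs $O(L\sum_ic_i\sqrt{1+B_{ii}})$. This proves (d).

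For $B=B_r$, (4.1) and $40\sigma\tau\le Z_*$ give
$$\sum_ic_i\sqrt{1+B_{ii}}\le Z_r+\sqrt{\sigma Z_r\operatorname{tr}B_r}\le2\sqrt\chi\,Z_*.$$
If $r\ge1$, then $Z_*<Z$. If $r=0$, the sum is also at most $\sqrt\chi\,Z$. This proves (c). ∎

### 4.3 Construction of the subspaces

**Lemma 4.3.** At an intermediate level, a set $U_j$ can be computed in $O(\sqrt\chi\,Z_jL^{9/2})$ expected operations such that
$$\{i:\ell_i\le100\tau\pi_i\}\subseteq U_j\subseteq\{i:\ell_i\le400\tau\pi_i\}\tag{4.3}$$
holds with probability at least $1-1/(100J)$, conditionally on the past.

*Proof.* Apply $F_j$ with tolerance $\zeta$ to $72J$ independent standard Gaussian vectors. Let $\tilde a_i$ be the root mean square of the $i$-th entries of the outputs. Let $a_i$ be the same quantity for the exact products. Put
$$U_j=\{i:\tilde a_i\le14\sqrt{\tau\pi_i}\}.$$

The ratio $a_i^2/\ell_i$ is an average of $72J$ squared independent standard normal variables. An average of $k$ such squares differs from $1$ by more than $t\in(0,1)$ with probability at most $2e^{-kt^2/8}$. Take $t=1/3$ and use (4.2). Except with probability $1/(200J)$,
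$$0.8\sqrt{\ell_i}\le a_i\le1.2\sqrt{\ell_i}\quad\text{for all }i.$$

The triangle inequality gives $\mathbb E\sum_i(\tilde a_i-a_i)^2\le n\zeta^2$. By Markov's inequality and (2.1), this sum is at most $\tau/Z$ except with probability $2nZ\zeta^2/\epsilon\le1/(200J)$. In that case $|\tilde a_i-a_i|\le\sqrt{\tau\pi_i}$ for all $i$.

Suppose both events hold. If $\ell_i\le100\tau\pi_i$, then $\tilde a_i\le13\sqrt{\tau\pi_i}$. If $i\in U_j$, then $\sqrt{\ell_i}\le(15/0.8)\sqrt{\tau\pi_i}\le20\sqrt{\tau\pi_i}$. ∎

Let $\mathcal G$ be the event that all of the following hold:

- the construction is not abandoned;
- $\Phi(B_r)\le40\tau$;
- (4.3) and $\|E_j\|_2\le1/2$ hold for every $j<r$.

Put $Z_j=0$ for levels that are never created. Let $\mathcal F_j$ be the history of the construction up to and including the choice of $U_j$.

**Lemma 4.4.** We have $\mathbb P(\mathcal G)\ge0.87$ and $\mathbb E\sum_jZ_j\le4Z$.

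*Proof.* Whenever step 4 is executed, $\mathbb E[D_j\mid\mathcal F_j]=I$. Since $\log\det$ is concave and $\operatorname{tr}\Delta_j=\tau/J$,
$$\mathbb E[\Phi(B_{j+1})\mid\mathcal F_j]=\mathbb E[\Phi(Y_j^{1/2}D_jY_j^{1/2})\mid\mathcal F_j]\le\Phi(Y_j)\le\Phi(B_j)+\tau/J.$$
Also $\mathbb E[\operatorname{tr}B_{j+1}\mid\mathcal F_j]=\operatorname{tr}B_j+\tau/J$. Hence
$$\Phi(B_j)+(1-j/J)\tau\qquad\text{and}\qquad\operatorname{tr}B_j+(1-j/J)\tau,$$
stopped when the construction ends, are nonnegative supermartingales. By Lemma 2.3(c), with probability at least $0.9$, step 1 never abandons the construction and $\Phi(B_j)\le40\tau$ at all levels.

Except with a further probability $0.01$, (4.3) holds at all intermediate levels. Since $y/(1+y)\le\log(1+y)$, we then have $\sum_i\ell_i\le\Phi(Y_j)\le41\tau$. Therefore $\sum_{i\notin U_j}\pi_i\le0.41$, and step 3 never abandons the construction.

The test in step 3 ensures, unconditionally, that $\mathbb EZ_{j+1}\le\frac34\mathbb EZ_j$. This gives $\mathbb E\sum_jZ_j\le4Z$. It also shows that step 2 abandons the construction with probability at most
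$$(3/4)^JZ/Z_*\le ne^{-J/4}\le0.01.$$

Finally, condition on $\mathcal F_j$, and suppose that (4.3) holds and step 4 is executed. With $f_i=F_je_i$,
$$E_j=\sum_{i\in U_j}\xi_if_if_i^T,\qquad\|f_i\|_2^2=\ell_i\le\frac{400\tau\sigma}{Z_*}\le\frac1{8J}\quad(i\in U_j).\tag{4.4}$$
Thus $\sum_{i\in U_j}(f_if_i^T)^2\preceq F_j^2/(8J)\preceq I/(8J)$. Lemma 2.3(b) gives $\|E_j\|_2\le1/2$ except with probability $2ne^{-J}$. By (4.2), these probabilities add up to less than $0.01$ over all levels. The total failure probability is at most $0.13$. ∎

### 4.4 Hutchinson estimation error

**Lemma 4.5.** With the query numbers (3.2), the sum $H=\sum_{j=0}^rH^{N_j}(C_j)$ satisfies
$$\mathbb P\big(\mathcal G\cap\{|H-T|>\epsilon T/2\}\big)\le0.04.$$

*Proof.* The query vectors are independent of each other and of the construction. By (3.1) and Lemma 2.3(a),
$$\mathbb E[\mathbf 1_{\mathcal G}(H-T)^2]\le\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j=0}^r\frac{2\|C_j\|_F^2}{N_j}\Big].\tag{4.5}$$
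For $|x|\le1/2$ we have $\log^2(1+x)\le2x^2$. So on $\mathcal G\cap\{j<r\}$,
$$\|C_j\|_F^2\le4\|G_j\|_F^2+4\|E_j\|_F^2.$$
After this substitution, enlarge $\mathcal G\cap\{j<r\}$ to the $\mathcal F_j$-measurable event that (4.3) holds and step 4 is executed at level $j$. On that event the formula for $N_j$ is $\mathcal F_j$-measurable. Moreover, $0\preceq G_j\preceq\Delta_j$ and $\sum_i\pi_i^2\le\sigma/Z_j$. Together with (4.3) and (4.4), this gives
$$\|G_j\|_F^2\le\frac{\tau^2\sigma}{Z_j},\qquad
\mathbb E\big[\|E_j\|_F^2\mid\mathcal F_j\big]=\sum_{i\in U_j}\ell_i^2\le400^2\,\frac{\tau^2\sigma}{Z_j}.$$
Each of the $J$ possible intermediate levels therefore contributes at most $8(1+400^2)\epsilon^2\tau^2/(10^9J)$ to (4.5).

On $\mathcal G$ the last level satisfies
$$\|C_r\|_F^2\le\|C_r\|_2\operatorname{tr}C_r\le40\tau\log(1+\operatorname{tr}B_r),$$
so it contributes at most $80\epsilon^2\tau^2/10^9$. Hence (4.5) is at most $\epsilon^2\tau^2/500$. Since $\epsilon T/2\ge\epsilon\tau/4$, Markov's inequality bounds the probability by $16/500<0.04$. ∎

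### 4.5 Proof of Theorem 3.1

*The rough estimate.* Evaluate $H^{200}(\log A)$ by Lemma 4.2(d). Since $\log A\succeq0$, the exact estimator has variance at most $T^2/100$. It is within $T/4$ of $T$ with probability at least $0.84$.

A quadratic form in a Rademacher vector, evaluated with tolerance $\zeta$, has expected absolute error at most $n\zeta$. By (2.1), $n\zeta\le T/(400J)$. So the evaluation error exceeds $T/12$ with probability less than $0.01$. Stop the computation at twenty times the bound on its expected cost, and return zero if it has not finished. This loses at most $0.05$ in probability.

With probability greater than $3/4$, the result multiplied by $3/2$ lies in $[T,2T]$. Let $\tau$ be the median of $O(\log(2/\delta))$ independent copies of this number. By Hoeffding's inequality, $T\le\tau\le2T$ with probability at least $1-\delta/2$. We condition on such a $\tau$.

*Accuracy of one run.* Carry out the construction and evaluate $H$ by Lemma 4.2. An abandoned run returns zero. Given a construction in $\mathcal G$, the expected absolute evaluation error is at most
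$$(J+1)n\zeta\le\epsilon^2/400\le\epsilon T/200.$$
It exceeds $\epsilon T/2$ with probability at most $0.01$. By Lemmas 4.4 and 4.5, the run returns a value within $\epsilon T$ of $T$ with probability at least $0.87-0.04-0.01=0.82$.

*Cost of one run.* An intermediate level has expected cost $O(\sqrt\chi\,L^{9/2}N_jZ_j)$, and
$$N_jZ_j\le Z_j+10^9J\sigma\epsilon^{-2}.$$
By Lemma 4.4, the intermediate levels have total expected cost
$$O\big(\sqrt\chi\,L^{9/2}(Z+L^2\sigma\epsilon^{-2})\big).\tag{4.6}$$
For the last level,
$$N_r\min\{Z,Z_*\}\le Z+O(J\sigma\epsilon^{-2})\cdot\frac{(1+\tau)\log(1+\operatorname{tr}B_r)}{\tau}.$$
If $\tau\ge1$, the fraction is $O(L)$, because $\operatorname{tr}B_r\le60\operatorname{tr}A$. If $\tau<1$, then $\operatorname{tr}B_0\le e^T-1\le2\tau$. In that case $\operatorname{tr}B_r\le60\tau$, and the fraction is $O(1)$. By Lemma 4.2(c), the last level also obeys (4.6).

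*Amplification.* Replacing $T$ by $\tau/2$ in the definition of $\chi$ gives a known number in $[\chi,2\chi]$. We can therefore stop each run at twenty times a known bound of the form (4.6), returning zero if it has not finished. A run still succeeds with probability at least $0.77$. The median $\Gamma$ of $O(\log(2/\delta))$ independent runs is within $\epsilon T$ of $T$, except with probability $\delta/2$. The total cost is as stated.

*Storage.* Each term of $H$ is evaluated as soon as its level has been processed, so only two consecutive levels are kept. Gaussian and Rademacher vectors are handled one at a time. Every sum, product and series is accumulated in a bounded number of vectors, and all linear solves share the two stored vectors of Lemma 4.1. The medians need $O(\log(2/\delta))$ further numbers. ∎

## 5 The algorithm and comparison with other methods

The complete procedure is as follows.

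**Algorithm 1** (Log-determinant estimation on nested coordinate subspaces).

1. Compute $b=\operatorname{tr}(A-I)$. If $b\le\epsilon$, return $b$.
2. Compute the rough estimate $\tau$ as in Section 4.5.
3. Make $O(\log(2/\delta))$ independent runs, each within the budget of Section 4.5. In each run, build the levels of Section 3 and add up the values $H^{N_j}(C_j)$, evaluated by Lemma 4.2.
4. Return the median of the results.

Table 1 compares the worst-case guarantees for (1.1). Logarithmic factors are omitted, matrix multiplication is classical, and the earlier methods are charged only for their MVMs.

**Table 1.** Cost of achieving (1.1).

| Method | Operations | Vectors stored | Dense $A$, $\epsilon=n^{-1/2}$, fixed $\kappa,\delta$ |
|---|---|---|---|
| [1, Theorem 3.1] | $\sqrt\kappa\,Z\epsilon^{-2}\delta^{-1}$ | $\epsilon^{-2}\delta^{-1}$ | $n^3$ |
| SLQ [4, 5] | $\sqrt\kappa\,Z\epsilon^{-2}$ | $1$ | $n^3$ |
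| Hutch++ with Lanczos [6] | $\sqrt\kappa\,Z\epsilon^{-1}$ | $\epsilon^{-1}$ | $n^{5/2}$ |
| Any black-box method [12] | at least $Z\epsilon^{-1}$ | – | at least $n^{5/2}$ |
| Theorem 3.1 | $\sqrt\kappa\,(Z+\sigma\epsilon^{-2})$ | $1$ | $n^2$ |

For equal coordinate costs, the gain over Hutch++ is a factor $\min\{1/\epsilon,\,n\epsilon\}$, up to logarithms. It thus extends over the range $1\ll1/\epsilon\ll n$, at the end of which Hutch++ uses enough MVMs to recover the whole matrix. For any sparsity pattern, relative error $\operatorname{nnz}(A)^{-1/4}$ costs $\tilde O(\sqrt\kappa\operatorname{nnz}(A))$ operations.

These comparisons are asymptotic. The constants in (3.2) are large, and we report no numerical experiments.

## 6 Conclusions

We have obtained the guarantee of [1, Theorem 3.1] in $\tilde O(\sqrt\kappa\,(Z+\sigma\epsilon^{-2}))$ operations, with linear working storage and without eigenvalue estimates. Apart from logarithms, the accuracy multiplies only the cost of a single coordinate. The one additional assumption is coordinate access to $A$. Every stored matrix provides it, and the black-box lower bound shows that some such assumption is necessary.

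Theorem 3.3 settles the dependence on $n$ and $\epsilon$ in this access model, up to logarithms. We have not shown that the factor $\sqrt\kappa$ is necessary in either term, and we have not analyzed rounding errors.

## Appendix: Proof of Theorem 3.3

*The bound $m\ge n/2$.* On input $I$, the output is zero with probability at least $3/4$. On input $I+e_he_h^T$, it is zero with probability at most $1/4$. The two executions coincide until a number $(Ax)_h$ is read. So on input $I$, each index $h$ is read with probability at least $1/2$. Summing over $h$ gives $m\ge n/2$.

*The bound $m=\Omega(\min\{n^2,\epsilon^{-2}\})$.* We use the rotational invariance of Gaussian matrices, as is usual in such lower bounds; see [12]. Let $k=\lfloor\frac12\min\{n,1/\epsilon\}\rfloor$. By the first part we may assume $k\ge6144$. Put $\gamma=6144/k\le1$.

Let $W$ be a $k\times k$ standard Gaussian matrix. For $t\in\{1,1+\gamma\}$ define
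$$X_t=\frac{tW}{8\sqrt k},\qquad A_t=\begin{pmatrix}2I&X_t\\X_t^T&2I\end{pmatrix}\oplus I_{n-2k},\qquad
\psi_t=\sum_{i=1}^k\log\big(4-\min\{1,s_i(X_t)^2\}\big),$$
where the $s_i$ are singular values. The standard bound $\mathbb P\{\|W\|_2>2\sqrt k+u\}\le e^{-u^2/2}$ shows that $\|W\|_2\le4\sqrt k$ except with probability $e^{-2k}$. On this event,
$$I\preceq A_t\preceq3I,\qquad\log\det A_t=\psi_t,\qquad\epsilon\psi_t\le\epsilon k\log4\le1.$$

Each summand of $\psi_t$ is $1$-Lipschitz in $s_i$. By Mirsky's inequality $\sum_i(s_i(X)-s_i(X'))^2\le\|X-X'\|_F^2$ and the Cauchy–Schwarz inequality, $\psi_t$ is $\frac14$-Lipschitz in $W$ for the Frobenius norm. The Gaussian Poincaré inequality gives $\operatorname{Var}\psi_t\le1/16$.

We always have $\psi_1\ge\psi_{1+\gamma}$. With probability at least $1/2$, both $\|W\|_2\le4\sqrt k$ and $\|W\|_F^2\ge k^2/2$ hold, and then
$$\psi_1-\psi_{1+\gamma}\ge\frac{(1+\gamma)^2-1}4\cdot\frac{\|W\|_F^2}{64k}\ge\frac{\gamma k}{256}=24.$$
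Hence the two means differ by at least $12$.

Run the algorithm on $A_t$, stopping it after $m$ reads on any input. By Chebyshev's inequality, its output is within $5$ of $\mathbb E\psi_t$ with probability at least $3/4-1/256-e^{-2k}\ge0.7$. The two output distributions thus have total variation distance at least $0.4$.

Every number read is an affine function of $tW$, with coefficients determined by the query. Orthonormalize the linear parts in the order in which they occur. By rotational invariance, each read either reveals nothing new or reveals one fresh $N(0,t^2)$ variable. So the output can be generated from the algorithm's random choices and $m$ independent $N(0,t^2)$ variables, by a rule that does not depend on $t$.

The Kullback–Leibler divergence of $N(0,(1+\gamma)^2)$ from $N(0,1)$ is $\gamma+\gamma^2/2-\log(1+\gamma)\le\gamma^2$. Pinsker's inequality gives $0.4\le\sqrt{m\gamma^2/2}$, so $m=\Omega(k^2)$. ∎

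## References

1. Z. Han, W. Li, Y. Huang, S. Zhu. Suboptimal subspace construction for log-determinant approximation. arXiv:2307.02152 (2023).
2. M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Commun. Stat. Simul. Comput. 19 (1990).
3. I. Han, D. Malioutov, H. Avron, J. Shin. Approximating the spectral sums of large-scale matrices using Chebyshev approximations. arXiv:1606.00942 (2016).
4. S. Ubaru, J. Chen, Y. Saad. Fast estimation of tr(f(A)) via stochastic Lanczos quadrature. SIAM J. Matrix Anal. Appl. 38 (2017).
5. A. Cortinovis, D. Kressner. On randomized trace estimates for indefinite matrices with an application to determinants. Found. Comput. Math. 22 (2022).
6. R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA (2021).
7. T. Chen, E. Hallman. Krylov-aware stochastic trace estimation. SIAM J. Matrix Anal. Appl. 44 (2023).
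8. D. Persson, D. Kressner. Randomized low-rank approximation of monotone matrix functions. SIAM J. Matrix Anal. Appl. 44 (2023).
9. A. Cortinovis, D. Toni. Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778 (2026).
10. M. Madhavan, A. Alexanderian, A. K. Saibaba. FlexTrace: exchangeable randomized trace estimation for matrix functions. arXiv:2603.05721 (2026).
11. V. R. Mbingui, A. Tambue, I. Karambal. A range-deflated stochastic Lanczos quadrature method for large-scale log-determinant estimation. arXiv:2606.07004 (2026).
12. S. Jiang, H. Pham, D. P. Woodruff, Q. Zhang. Optimal sketching for trace estimation. NeurIPS (2021).
13. E. Hallman, D. Troester. A multilevel approach to stochastic trace estimation. arXiv:2103.10516 (2021).
14. A. Frommer, M. N. Khalil, G. Ramirez-Hidalgo. A multilevel approach to variance reduction in the stochastic estimation of the trace of a matrix. arXiv:2108.11281 (2021).
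15. J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham, J. R. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. ICML (2022).
16. C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. ITCS (2018).
17. M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724 (2025).
18. T. Hunter, A. El Alaoui, A. Bayen. Computing the log-determinant of symmetric, diagonally dominant matrices in near-linear time. arXiv:1408.1693 (2014).
19. D. Durfee, J. Peebles, R. Peng, A. B. Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. FOCS (2017).
20. Y. P. Liu, R. Peng, J. Yang. Approximate spanning tree counting from uncorrelated edge sets. arXiv:2505.14666 (2025).
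21. R.-H. Li, Y. Yang. An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574 (2026).
22. A. El Alaoui, M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS (2015).
23. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS (2015).
24. C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS (2017).
25. D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput. 40 (2011).
26. Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML (2016).
27. Y. Nesterov, S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. SIAM J. Optim. 27 (2017).
28. Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS (2013).
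29. D. W. Matula, L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. J. ACM 30 (1983).
30. J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012).
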